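# Communication Acceleration in Arbitrary Norms: The Optimal Trade-off between Rounds and Local Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishchenko et al. (2022) showed that $O(\kappa^{1/2})$ local gradient steps per round suffice to minimize an average of $\kappa$-conditioned functions in $O(\sqrt\kappa\log\frac1\varepsilon)$ communication rounds. Sadiev, Kovalev and Richtárik (2022) lowered the number of local steps to $O(\kappa^{1/4})$. Both results measure $\kappa$ in the Euclidean norm, where Nesterov's method needs the same number of rounds without any local training. We determine what local steps are worth when $\kappa$ is measured in an arbitrary norm. With $K$ gradient evaluations per client and round, the minimax number of rounds is
$$\Theta\Big(\Big(\sqrt\kappa+\frac{\kappa}{\sqrt K}\Big)\log\frac1\varepsilon\Big).$$
Thus local training accelerates communication in every norm, while in some norms no method without local steps improves on steepest descent. Moreover, communication and computation cannot be optimal together: the product of the two counts is at least of order $\kappa^2\log^2\frac1\varepsilon$. We obtain matching bounds for every value of the distance from the norm to a Euclidean one. We also settle the deterministic complexity when the norm is unknown, which is a purely Euclidean problem about clients with comparable Hessians.

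## 1 Introduction

In federated learning, clients usually take many gradient steps on their own data between two communications (McMahan et al., 2017). A theory of this practice should say how many rounds the local steps save, and how many local steps the saving requires.

### 1.1 Towards the exact value of a local step

For heterogeneous, smooth and strongly convex losses, ProxSkip (Mishchenko et al., 2022) reduces the number of rounds from order $\kappa$ to order $\sqrt\kappa$. Sadiev, Kovalev and Richtárik (2022) obtain the same reduction with fewer local steps.

The baseline in these comparisons is gradient descent. Nesterov's method also needs only $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds, with one gradient per round, and this is optimal (Arjevani and Shamir, 2015). So in the Euclidean worst case, local steps do nothing that momentum cannot do.

Smoothness and strong convexity make sense in any norm. We show that once the norm is arbitrary, the two mechanisms separate, and the benefit of $K$ local steps can be determined up to a constant.

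### 1.2 Problem formulation

We consider $n\ge2$ clients and the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i,\tag{1}$$
with optimal value $f^\star$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for another norm, and $\|\cdot\|_*$ for its dual.

**Assumption 1.** Each $f_i$ is differentiable, and for all $u,v$,
$$\frac\mu2\|u-v\|^2\le f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle\le\frac L2\|u-v\|^2 .$$

**Assumption 2.** For all $v$, we have $|v|\le\|v\|\le D|v|$.

Put
$$\kappa=L/\mu,\qquad Q=D\sqrt\kappa .$$
Each $f_i$ is $\mu$-strongly convex and $LD^2$-smooth in $|\cdot|$, so $Q^2$ bounds the Euclidean condition number.

**Protocols.** We use the intermittent communication model (Woodworth et al., 2018). A protocol has $R$ rounds with prescribed budgets $K_1,\dots,K_R\ge1$. In round $s$, each client adaptively queries the value and gradient of its own function at up to $K_s$ arbitrary points. Then all information is shared, with no limit on message size.

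We write $N=\sum_sK_s$ and $K=N/R$. A protocol is *$\varepsilon$-accurate* if on every instance, with probability at least $2/3$, its output satisfies
$$f(\hat x)-f^\star\le\varepsilon\,(f(0)-f^\star).$$
The protocol knows $L,\mu,D$. We treat two cases.

**Public norm.** The protocol also knows $\|\cdot\|$. Here one may assume $D\le\sqrt\kappa$, so the case $D=\sqrt\kappa$ covers *all* norms. Indeed, $\nabla f_1$ is Lipschitz and hence differentiable at some point. The Hessian $H$ there satisfies $\mu\|v\|^2\le H[v,v]\le L\|v\|^2$, so the Euclidean norm $(H[v,v]/L)^{1/2}$ satisfies Assumption 2 with $D=\sqrt\kappa$. Since such a Euclidean norm exists, a protocol that knows $\|\cdot\|$ can fix one in advance.

**Hidden norm.** The protocol does not know $\|\cdot\|$, and $D\ge1$ is arbitrary. For $C^2$ functions, a norm satisfying both assumptions exists if and only if
$$\mu I\preceq\nabla^2f_i(x)\preceq \mu Q^2I\quad\text{and}\quad\nabla^2f_i(x)\preceq\kappa\,\nabla^2f_j(x')\qquad\text{for all }i,j,x,x'.\tag{2}$$
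Necessity is immediate. For sufficiency, take $\|v\|^2=\max\{|v|^2,\ \sup_{i,x}\nabla^2f_i(x)[v,v]/L\}$. Thus $Q^2$ compares curvatures in different directions, while $\kappa$ compares curvatures in the same direction.

### 1.3 APDA with Inexact Prox

Our starting point is the method of Sadiev, Kovalev and Richtárik (2022), called APDA with Inexact Prox. It treats local training as the inexact solution of a subproblem inside a primal-dual method. The inner solver is warm-started and only needs a sublinear guarantee, which avoids a logarithmic loss. We use both ideas. Their analysis expands squared Euclidean distances, and our lower bound shows that its conclusion cannot be extended to all norms.

### 1.4 Related work

**Communication and computation.** Several methods make both counts optimal at once. This is known on networks (Kovalev, Salim and Richtárik, 2020) and under additive Hessian similarity (Kovalev et al., 2022). Recent Euclidean work combines primal-dual splitting with momentum (Condat, Sadiev and Richtárik, 2026) and sharpens the analysis of SCAFFOLD under similarity (Tovmasyan et al., 2026). We prove that simultaneous optimality is impossible under Assumption 1, and also under the multiplicative similarity (2).

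**Non-Euclidean acceleration.** Accelerated methods for general norms (Nesterov, 2005) depend on a distance-generating function, whose quality depends on the norm. Obstructions to acceleration are known for smooth convex functions on $\ell_p$ balls with $p>2$ (Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2020), and under relative smoothness (Dragomir et al., 2022). Our hard functions must be smooth and strongly convex in the same norm, which requires a different construction.

**Borrowed techniques.** Our local objectives are those of DANE (Shamir, Srebro and Zhang, 2014). Using a local loss as the mirror map of an accelerated method appears in Hendrikx et al. (2020). The outer loops follow Auslender and Teboulle (2006) and Nesterov (2005).

The lower bounds start from Nesterov's chain, divided between clients as in Arjevani and Shamir (2015). Flattening a chain near zero to handle randomized methods follows Woodworth and Srebro (2016) and Carmon et al. (2020). Our norm is modeled on the tree space of James (1974).

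## 2 Summary of Contributions

Let $R_{\rm pub}$ be the least $R$ such that every dimension and every norm satisfying Assumption 2 admit an $\varepsilon$-accurate randomized protocol with $R$ rounds of $K$ calls. Define $R_{\rm hid}$ likewise for deterministic protocols that do not know the norm.

**Theorem 1 (Main result).** *There is a universal $\kappa_0$ such that for all $\kappa\ge\kappa_0$, $n\ge2$, $K\ge1$ and $0<\varepsilon\le1/\kappa$,*
$$R_{\rm pub}=\Theta\Big(\min\Big\{Q,\ \sqrt{\kappa\,(1+Q/K)}\Big\}\log\frac1\varepsilon\Big)\qquad(1\le D\le\sqrt\kappa),$$
$$R_{\rm hid}=\Theta\Big(\min\Big\{Q,\ \sqrt\kappa\,(1+Q/K)\Big\}\log\frac1\varepsilon\Big)\qquad(D\ge1).$$
*The implied constants are universal. The upper bounds are attained by deterministic methods. The lower bounds also hold for unequal budgets with average $K$.*

**Table 1.** Guarantees under Assumptions 1 and 2. Constants and a factor $\log\frac1\varepsilon$ in the rounds are omitted. For an arbitrary public norm, read $Q=\kappa$.

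| Method | Needs the norm? | Rounds | Local steps per round |
|---|---|---|---|
| Steepest descent | yes | $\kappa$ | $1$ |
| Nesterov's method | no | $Q$ | $1$ |
| ProxSkip | no | $Q$ | $Q$ |
| APDA with Inexact Prox | no | $Q$ | $\sqrt Q$ |
| **Algorithm 1** | no | $\sqrt\kappa\,(1+Q/K)$ | $K$ |
| **Algorithm 2** | yes | $\sqrt{\kappa\,(1+Q/K)}$ | $K$ |

### 2.1 Local training accelerates where momentum cannot

Setting $D=\sqrt\kappa$ gives the complexity over all public norms:
$$R_{\rm pub}=\Theta\big((\sqrt\kappa+\kappa/\sqrt K)\log\tfrac1\varepsilon\big).\tag{3}$$
For $K=1$, steepest descent is optimal. A single-machine first-order method applied to $f$ is a protocol with $K=1$. So (3) also shows that the ordinary oracle complexity of $\kappa$-conditioned minimization in a worst-case norm is $\Theta(\kappa\log\frac1\varepsilon)$.

With enough local steps, $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds suffice in every norm, with no dependence on its dimension or geometry.

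### 2.2 Communication and computation conflict

Substituting $K=N/R$ in (3) gives
$$R\cdot N=\Omega\big(\kappa^2\log^2\tfrac1\varepsilon\big).$$
Algorithm 2 attains this curve for every $R$ between order $\sqrt\kappa\log\frac1\varepsilon$ and order $\kappa\log\frac1\varepsilon$. Full acceleration needs order $\kappa$ local steps per round. The budgets $\kappa^{1/2}$ and $\kappa^{1/4}$ of the earlier methods give only $\kappa^{3/4}\log\frac1\varepsilon$ and $\kappa^{7/8}\log\frac1\varepsilon$ rounds.

### 2.3 A Euclidean dichotomy

Under (2), even for quadratics, every deterministic protocol satisfies
$$R=\Omega\big(Q\log\tfrac1\varepsilon\big)\qquad\text{or}\qquad N=\Omega\big(\sqrt\kappa\,Q\log\tfrac1\varepsilon\big).$$
Saving more than a constant factor in rounds over Nesterov's method therefore costs a factor $\sqrt\kappa$ in gradients. For that cost, Algorithm 1 already achieves the smallest possible order of rounds.

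These are worst-case statements. The hard public norm is built for the purpose, and we do not claim (3) for any particular classical norm.

## 3 From Local Models to a Lower Estimate

For a point $v$, let $\ell_v(u)=f(v)+\langle\nabla f(v),u-v\rangle$, and define the model of client $i$ by
$$m_i(u;v)=\ell_v(u)+f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle .$$
Each model is $\mu$-strongly convex in $\|\cdot\|$, and
$$m_i(\cdot\,;v)\ge\ell_v,\qquad\frac1n\sum_im_i(\cdot\,;v)=f.\tag{4}$$

Our methods maintain a convex combination $\Phi_i$ of these models, with the same points and weights for all clients. It has the form $\Phi_i=f_i-\langle y_i,\cdot\rangle+\text{const}$, where $\sum_iy_i=0$. The $y_i$ are dual variables for the consensus constraint, and $\frac1n\sum_i\min\Phi_i\le f^\star$.

The local losses thus supply the strongly convex mirror map that acceleration needs. Using this map requires approximately minimizing $\Phi_i$, and that is the job of the local steps.

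For a function $\Phi$, denote the steepest descent step by
$$\mathrm{SD}_\Phi(v)\in\arg\min_u\Big\{\langle\nabla\Phi(v),u-v\rangle+\frac L2\|u-v\|^2\Big\}.$$

**Lemma 1 (Local solvers).** *Let $\Phi$ satisfy Assumption 1. Started at $z$, each of the following methods $\mathcal M$ uses $T$ gradients and returns a point $z^+$ with*
$$\Phi(z^+)-\min\Phi\le\frac\mu{32}\|z^+-z\|^2.\tag{5}$$

1. *The Euclidean fast gradient method with stepsize $1/(LD^2)$ and $T=\lceil12Q\rceil$.*
2. *The iteration $u_0=z$, $u_j=\mathrm{SD}_\Phi\big(\frac{j-1}{j+1}u_{j-1}+\frac2{j+1}z\big)$, with $T=\lceil144\kappa\rceil$ and $z^+=u_T$.*

The first solver does not use $\|\cdot\|$, and the second does not use $|\cdot|$. The proof is in Appendix C.

## 4 A Norm-Free Accelerated Method (Algorithm 1)

Both algorithms start from $x=z_i=x^0$ and $y_i=\nabla f_i(x^0)-\nabla f(x^0)$. We write $\bar z$ for the current average of the $z_i$.

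> **Algorithm 1.** Set $\alpha=1/(4\sqrt\kappa)$. In each epoch:
>
> 1. Set $v=(1-\alpha)x+\alpha\bar z$, and communicate to obtain $\nabla f(v)$.
> 2. Set $y_i\leftarrow(1-\alpha)y_i+\alpha(\nabla f_i(v)-\nabla f(v))$.
> 3. Update $z_i$ by running $\mathcal M$ on $f_i-\langle y_i,\cdot\rangle$ from $z_i$.
> 4. Communicate to update $\bar z$, and set $x\leftarrow(1-\alpha)x+\alpha\bar z$.

**Theorem 2.** *After $k$ epochs of Algorithm 1,*
$$f(x)-f^\star\le2\kappa(1-\alpha)^k\big(f(x^0)-f^\star\big).$$
*With the first solver and $K$ calls per round, it is $\varepsilon$-accurate after $O(\sqrt\kappa(1+Q/K)\log\frac{2\kappa}\varepsilon)$ rounds.*

With the first solver, no step refers to $\|\cdot\|$, so the method applies to hidden norms. The proof is in Appendix A.

## 5 An Accelerated Method with Infrequent Local Solves (Algorithm 2)

When $K\ll Q$, a local solve occupies about $Q/K$ rounds, and Algorithm 1 takes only one global step per solve. If the norm is public, we can take $\tau$ global steps with the same $\bar z$.

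> **Algorithm 2.** Choose an integer $1\le\tau\le\kappa$ and set $\theta=1/(4\sqrt{\kappa\tau})$. In each epoch:
>
> 1. Repeat $\tau$ times:
>    - Set $v=(1-\theta)x+\theta\bar z$, and communicate to obtain $\nabla f(v)$.
>    - Set $y_i\leftarrow(1-\theta)y_i+\theta(\nabla f_i(v)-\nabla f(v))$ and $x\leftarrow\mathrm{SD}_f(v)$.
> 2. Update $z_i$ by running $\mathcal M$ on $f_i-\langle y_i,\cdot\rangle$ from $z_i$.
> 3. Communicate to update $\bar z$.

Keeping $\bar z$ fixed for $\tau$ steps slows the method by only a factor $\sqrt\tau$.

**Theorem 3.** *After $k$ epochs of Algorithm 2,*
$$f(x)-f^\star\le2\kappa(1-\theta)^{k\tau}\big(f(x^0)-f^\star\big).$$
*If $D\le\sqrt\kappa$ and $\tau=\max\{1,\lfloor Q/K\rfloor\}$, then with the first solver it is $\varepsilon$-accurate after $O(\sqrt{\kappa(1+Q/K)}\log\frac{2\kappa}\varepsilon)$ rounds of $K$ calls.*

The proof is in Appendix A. With the second solver, the same statement holds with $Q$ replaced by $\kappa$. The method then accesses the norm only through linear minimization over its unit ball.

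## 6 Lower Bounds

**Theorem 4.** *Let $\kappa\ge\kappa_0$, $n\ge2$ and $\varepsilon\le1/\kappa$. Consider $R$ rounds with average budget $K$.*

1. *For $1\le D\le\sqrt\kappa$, there is a public norm for which an $\varepsilon$-accurate randomized protocol can exist only if*
$$R=\Omega\big(\min\{Q,\sqrt{\kappa(1+Q/K)}\}\log\tfrac1\varepsilon\big).$$
*Its dimension is polynomial in $\kappa$, $N$, $1/\varepsilon$ and $\log n$.*
2. *For $D\ge1$ and large enough dimension, a deterministic protocol that is $\varepsilon$-accurate on all quadratic hidden-norm instances has*
$$R=\Omega\big(\min\{Q,\sqrt\kappa(1+Q/K)\}\log\tfrac1\varepsilon\big).$$

All clients share a long chain of springs, divided into blocks of at least $K$ edges. Each block is bridged by a stiff shortcut, and the shortcuts belong alternately to two groups of clients. The shortcuts spread the minimizer over many blocks. A client can cross the other group's blocks only one edge at a time, so a round reveals $O(1)$ blocks on average.

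A public norm must make these functions well conditioned without revealing the chain. We hide the chain as a random branch of a tree, and define the norm by the largest energy over all branches. Two branches separate only once, so a one-dimensional Sobolev inequality bounds the energy of every other branch by the Hessian on the true one. Appendix B gives the proof.

**Proof of Theorem 1.** Nesterov's method in $|\cdot|$ needs $O(Q\log\frac1\varepsilon)$ rounds with $K=1$ (Nesterov, 2004). Since $\varepsilon\le1/\kappa$, we have $\log\frac{2\kappa}\varepsilon=O(\log\frac1\varepsilon)$. Theorems 2 and 3 give the remaining upper bounds, and Theorem 4 gives the lower bounds. ∎

# Appendix

## A Analysis of Algorithms 1 and 2

Initially let $\Phi_i=m_i(\cdot\,;x^0)$. Whenever $y_i$ is updated at a point $v$, mix $m_i(\cdot\,;v)$ into $\Phi_i$ with the same weight. Then $\Phi_i$ differs from $f_i-\langle y_i,\cdot\rangle$ by a constant, and $\frac1n\sum_i\Phi_i=f$.

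Between epochs we maintain numbers $\Lambda_i$ with
$$\Phi_i(u)\ge\Lambda_i+\frac\mu4\|u-z_i\|^2\qquad\text{for all }u.\tag{6}$$
Evaluating (6) at the minimizer of $f$ shows that their average satisfies $\Lambda\le f^\star$.

Initially, Assumption 1 and Young's inequality give (6) with $\Lambda_i=f(x^0)-\|\nabla f(x^0)\|_*^2/\mu$. Since $\|\nabla f(x^0)\|_*^2\le2L(f(x^0)-f^\star)$,
$$f(x^0)-\Lambda\le2\kappa\big(f(x^0)-f^\star\big).\tag{7}$$
A superscript $+$ denotes a value at the end of an epoch.

### A.1 Two lemmas

**Lemma 2 (Dual progress).** *Assume (6). Suppose that $\Phi_i^+\ge(1-\alpha)\Phi_i+\alpha\ell$ for a common affine function $\ell$ and some $0<\alpha\le1/4$. Then (6) holds after the local solves, with numbers $\Lambda_i^+$ whose average satisfies*
$$\Lambda^+\ge(1-\alpha)\Lambda+\alpha\ell(\bar z^+)+\frac\mu8\|\bar z^+-\bar z\|^2.\tag{8}$$

*Proof.* Let $w_i$ minimize $\Phi_i^+$, and put $\Delta_i=\Phi_i^+(z_i^+)-\Phi_i^+(w_i)$. Strong convexity gives $\frac\mu2\|z_i^+-w_i\|^2\le\Delta_i$. Using $\|u-w_i\|^2\ge\frac12\|u-z_i^+\|^2-\|z_i^+-w_i\|^2$, we obtain
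$$\Phi_i^+(u)\ge\Phi_i^+(w_i)+\frac\mu2\|u-w_i\|^2\ge\Phi_i^+(z_i^+)-2\Delta_i+\frac\mu4\|u-z_i^+\|^2 .$$
So we may take $\Lambda_i^+=\Phi_i^+(z_i^+)-2\Delta_i$. By the hypothesis, (6) and (5),
$$\Lambda_i^+\ge(1-\alpha)\Lambda_i+\alpha\ell(z_i^+)+\Big(\frac{3\mu}{16}-\frac\mu{16}\Big)\|z_i^+-z_i\|^2 .$$
Average over $i$ and use the convexity of $\|\cdot\|^2$. ∎

**Lemma 3 (Primal progress).** *Let $\Phi$ satisfy Assumption 1 and let $\theta\in[0,1]$. Let $v=(1-\theta)x+\theta z$, and let $\ell$ be the tangent of $\Phi$ at $v$. For every point $w$,*
$$\Phi(\mathrm{SD}_\Phi(v))\le(1-\theta)\Phi(x)+\theta\ell(w)+\frac{L\theta^2}2\|w-z\|^2.$$
*The same bound holds for $\Phi((1-\theta)x+\theta w)$.*

*Proof.* The function $\ell+\frac L2\|\cdot-v\|^2$ lies above $\Phi$ and is minimized at $\mathrm{SD}_\Phi(v)$. Its value at $(1-\theta)x+\theta w$ is at most the stated bound, because $\ell(x)\le\Phi(x)$. ∎

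### A.2 Proof of Theorem 2

By (4), Lemma 2 applies with $\ell=\ell_v$. The last part of Lemma 3, with $w=\bar z^+$, gives
$$f(x^+)\le(1-\alpha)f(x)+\alpha\ell(\bar z^+)+\frac\mu{32}\|\bar z^+-\bar z\|^2.\tag{9}$$
Subtracting (8) yields $f(x^+)-\Lambda^+\le(1-\alpha)(f(x)-\Lambda)$. The rate follows from (7) and $\Lambda\le f^\star$. An epoch takes $1+\lceil T/K\rceil$ rounds, which gives the round count. ∎

### A.3 Proof of Theorem 3

Let $v_1,\dots,v_\tau$ be the global query points of an epoch, and put
$$\alpha=1-(1-\theta)^\tau,\qquad\ell=\frac1\alpha\sum_{j=1}^\tau\theta(1-\theta)^{\tau-j}\ell_{v_j}.$$
Then $\alpha\le\tau\theta\le1/4$, and Lemma 2 applies by (4).

Apply Lemma 3 to each of the $\tau$ steps with the same $w=\bar z^+$. This is allowed because the lemma holds for every $w$. Unrolling gives
$$f(x^+)\le(1-\alpha)f(x)+\alpha\ell(\bar z^+)+\frac{L\theta\alpha}2\|\bar z^+-\bar z\|^2 .$$
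Since $L\theta\alpha/2\le L\tau\theta^2/2=\mu/32$, inequality (9) holds again, and the rate follows as before.

An epoch takes $\tau+\lceil T/K\rceil=O(\tau)$ rounds, and $O((\tau\theta)^{-1}\log\frac{2\kappa}\varepsilon)$ epochs suffice. ∎

## B Proof of the Lower Bounds (Theorem 4)

In Sections B.1–B.4, $\kappa\ge24$ and $D\ge1$ are parameters of the construction, and $Q=D\sqrt\kappa$. The instances satisfy our assumptions with constant multiples of these parameters. Section B.5 adjusts the constants.

### B.1 A chain with shortcuts

We use a block length $m$ and weights $\omega,b\in(0,1]$. Put $\bar\lambda^2=3(1+m\omega)/(bQ^2)$. There are three settings, and $\bar\lambda\le1$ in each.

| Setting | Range | $m$ | $\omega$ | $b$ | $\bar\lambda^2$ |
|---|---|---|---|---|---|
| (P) public | $D\le\sqrt\kappa$, $K\le Q$ | $\lceil K\rceil$ | $D/\sqrt\kappa$ | $1$ | $3/Q^2+3m/(\kappa Q)$ |
| (H) hidden | $K\le Q$ | $\lceil\max\{K,\sqrt\kappa\}\rceil$ | $1/m$ | $\kappa/m^2$ | $6m^2/(\kappa Q^2)$ |
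| (E) Euclidean | $D=1$ | $\lceil K\rceil$ | $1/m$ | $1$ | $6/\kappa$ |

Set $j_0=4R+1$, $J=j_0+\lceil2Q\rceil$ and $S=Jm$. The vertices are $0,\dots,S$, and the multiples of $m$ are called *hubs*. Let $a_t=\sqrt\omega$ at hubs and $a_t=1$ elsewhere.

We identify each edge with a linear form in $\xi\in\mathbb R^{S+1}$. The *path edges* and the *shortcuts* are
$$p_t(\xi)=a_t\xi_t-a_{t+1}\xi_{t+1}\quad(0\le t<S),\qquad s_j(\xi)=\sqrt b\,(\xi_{jm}-\xi_{(j+1)m})\quad(0\le j<J).$$
Block $j$ consists of the path edges with $jm\le t<(j+1)m$. Each vertex lies on at most four edges, so
$$\mathcal E(\xi):=\sum_tp_t(\xi)^2+\sum_js_j(\xi)^2\le8|\xi|^2.$$
In settings (P) and (H), telescoping and Cauchy–Schwarz give
$$s_j^2\le\frac{bm}\omega\sum_{t\in\text{block }j}p_t^2\le2\kappa\sum_{t\in\text{block }j}p_t^2.\tag{10}$$

Every client owns all path edges. One group of $\lfloor n/2\rfloor$ clients owns the even shortcuts, and another group of that size owns the odd ones. A remaining client owns no shortcut. With $E_i$ the edges of client $i$, define
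$$q_i(\xi)=\frac{|\xi|^2}{2D^2}+\frac\kappa2\sum_{e\in E_i}e(\xi)^2-\xi_0,\qquad q=\frac1n\sum_iq_i,\qquad q^\star=\min q.$$

### B.2 Two lemmas

Assign a *level* to each client, initially $0$. A call by client $i$ at level $t$ raises its level to the largest vertex joined to $\{0,\dots,t\}$ by an edge of $E_i$. At the end of a round, all clients adopt the largest level. We may assume that all budgets are used, so the levels are deterministic.

**Lemma 4 (Slow progress).** *The final level is less than $j_0m$.*

*Proof.* A level never jumps over a hub. Crossing a block whose shortcut the client does not own takes $m$ calls.

Suppose that $\lfloor\text{level}/m\rfloor$ increases by $k$ for some client in round $s$. The client crosses at least $k-1$ consecutive complete blocks, and lacks the shortcut in at least $(k-2)/2$ of them. Hence $k\le2+2K_s/m$. The total increase is at most $2R+2N/m\le4R$. ∎

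**Lemma 5 (Slow decay).** *We have $q(0)-q^\star\ge1/(12\kappa)$. If $\xi_{jm}=0$ for all $j\ge j_0$, then*
$$q(\xi)-q^\star\ge\tfrac13e^{-8-16\bar\lambda R}\,\big(q(0)-q^\star\big).$$

*Proof.* Use the variables $V_t=a_t\xi_t/\sqrt\omega$, which equal $\xi_t$ at hubs. The path edges and interior vertices of one block contribute
$$\kappa\omega\sum(V_t-V_{t+1})^2+\frac\omega{D^2}\sum_{\text{interior}}V_t^2$$
to $2q$. Minimizing over the interior gives a symmetric quadratic form $c(u-v)^2+g(u^2+v^2)$ in the two end values. Its coefficients satisfy three bounds:

- Nonnegativity and the constant test vector give $0\le2g\le m\omega/D^2$.
- Replacing $V$ by its entrywise absolute value does not increase the energy. Comparing the end values $(1,1)$ and $(1,-1)$ gives $c\ge0$.
- The test vector $(1,0,\dots,0)$ gives $c\le\kappa$.

After this minimization, $q$ becomes the following function of the hub values:
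$$\frac G2\sum_{j<J}(W_j-W_{j+1})^2+\frac12\sum_{j\le J}M_jW_j^2-W_0 .$$
Here $G=c+\kappa b\lfloor n/2\rfloor/n\in[\kappa b/3,\,2\kappa]$. The interior masses equal $M=D^{-2}+2g$, and the two end masses lie in $(0,M]$. Put $\lambda=\sqrt{M/G}$, so that $1/(2Q)\le\lambda\le\bar\lambda\le1$.

Let $W$ now be the minimizer. It satisfies
$$W_{J-1}-W_J=\frac{M_J}GW_J,\qquad W_{j-1}-W_j=W_j-W_{j+1}+\lambda^2W_j\quad(0<j<J),$$
and $G(W_0-W_1)+M_0W_0=1$. The first two relations show that all $W_j$ and all differences $W_{j-1}-W_j$ have the sign of $W_J$. The last relation makes this sign positive. Since $\frac{2\lambda}{1+2\lambda}+\lambda^2\le2\lambda$, backward induction gives $W_{j-1}\le(1+2\lambda)W_j$. Therefore
$$W_j\ge e^{-2\lambda j}W_0,\qquad1\le3\lambda GW_0 .$$

It follows that $q(0)-q^\star=W_0/2$ lies between $1/(12\kappa)$ and $\frac32\lambda GW_0^2$. For $\xi$ as in the statement, keeping $\lceil1/\lambda\rceil$ terms of the sum gives
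$$q(\xi)-q^\star\ge\frac M2\sum_{j=j_0}^{J-1}W_j^2\ge\frac{\lambda G}2\,W_0^2\,e^{-4\lambda j_0-4}.$$
Finally, $4\lambda j_0+4\le8+16\bar\lambda R$. ∎

We will show that no protocol is $\varepsilon$-accurate when
$$16\bar\lambda R\le\log(1/\varepsilon)-11.\tag{11}$$
Under (11), the factor in Lemma 5 is at least $4\varepsilon$.

**The ideal run.** Both constructions embed the chain through a matrix $U$ with orthonormal rows $u_0,\dots,u_S$. Each $f_i$ will be a fixed function plus terms attached to the vertices and to the edges in $E_i$. A term depends on $U$ only through the rows at its vertices.

In the *ideal run*, a call at level $t$ is answered after deleting every term whose vertices all exceed $t$. The answer depends only on rows up to the client's new level. By induction, a query made at level $t$ depends only on $u_0,\dots,u_t$ and the random seed. We treat the output as one more query, made at the final level.

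### B.3 The hidden norm

In setting (H) or (E), let
$$f_i(x)=\frac{|x|^2}{2D^2}+\frac\kappa2\sum_{e\in E_i}e(Ux)^2-\langle u_0,x\rangle .$$
In setting (H), define $\|v\|^2=|v|^2/D^2+\mathcal E(Uv)$. By (10),
$$\tfrac13\|v\|^2\le\nabla^2f_i[v,v]\le\kappa\|v\|^2,\qquad|v|/D\le\|v\|\le3|v|.$$
In setting (E), use the Euclidean norm, in which the condition number is at most $9\kappa$.

Fix a deterministic protocol and a dimension $d\ge S+nN+2$. Choose the rows in order. Take $u_t$ orthogonal to the earlier rows and to all ideal queries made at levels below $t$, which the earlier rows already determine.

Every deleted term then has zero value and zero gradient at the corresponding query. So the real run equals the ideal run. By Lemma 4, $U\hat x$ vanishes at the hubs $jm$ with $j\ge j_0$. Also $f(\hat x)\ge q(U\hat x)$, $f^\star=q^\star$ and $f(0)=q(0)$. By Lemma 5, the protocol is not $\varepsilon$-accurate under (11).

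### B.4 The public norm

We now work in setting (P) or (E). Let $\delta\in(0,1/D]$ be small. The requirements below are all met by a value $\delta=\varepsilon/\mathrm{poly}(\kappa,S)$.

**The tree and the norm.** Take a complete tree of depth $S$ with branching number $\Gamma=\lceil8S(nN+1)/\delta^2\rceil$. Write $\mathbb R^d$ as an orthogonal sum of $S+1$ factors. Assign to each node of depth $t$ a unit vector in factor $t$, so that distinct nodes have inner product at most $\delta^2/2$ in absolute value. Normalized random sign vectors achieve this in factors of dimension $O(\delta^{-4}S\log\Gamma)$, by Hoeffding's inequality and a union bound.

Each branch from the root to a leaf defines a matrix with orthonormal rows. In setting (P), let
$$\|v\|^2=\frac{|v|^2}{D^2}+\max_{\text{branches }U'}\mathcal E(U'v).\tag{12}$$
This is a norm, and $|v|/D\le\|v\|\le3|v|$. In setting (E), use the Euclidean norm. The tree is public, and the instance is given by a uniformly random branch $U$. Write $x_\perp=x-U^\top Ux$.

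**The functions.** Fix two smooth, compactly supported functions on $\mathbb R$:

- $\gamma$, with $\gamma(s)=s^2/2$ for $|s|\le2$ and $|\gamma''|\le1$ everywhere;
- $\chi$, with values in $[0,1]$, support in $[-1,1]$, and $\chi=1$ on $[-\frac12,\frac12]$.

Let $P=\sqrt\kappa/D\ge1$, and let $\rho=C\kappa D^2$ for a large universal constant $C$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\chi(s/(2\rho))$. Put $r(x)=\delta\sqrt{1+|x|^2}$ and
$$h_i(w)=(P-D^{-2})\sum_t\phi(w_t)-\kappa\sum_{e=(t,t')\in E_i}\gamma(e(w))\,\chi(w_t/\rho)\,\chi(w_{t'}/\rho),$$
$$f_i(x)=q_i(Ux)+\frac P2|x_\perp|^2+r(x)^2\,h_i\big(Ux/r(x)\big).$$
With $w=Ux/r(x)$, we can rewrite this as
$$\begin{aligned}f_i(x)={}&\frac P2|x|^2-\langle u_0,x\rangle+r(x)^2(P-D^{-2})\sum_t\Big(\phi(w_t)-\frac{w_t^2}2\Big)\\&+r(x)^2\kappa\sum_{e=(t,t')\in E_i}\Big(\frac{e(w)^2}2-\gamma(e(w))\,\chi(w_t/\rho)\,\chi(w_{t'}/\rho)\Big).\end{aligned}\tag{13}$$
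Each term of the two sums vanishes on the open set where $|\langle u_t,x\rangle|<r(x)$ at all of its vertices.

The next lemma records the purpose of the cutoffs: wherever a spring is altered, both of its ends carry the large mass $P$.

**Lemma 6 (The Hessian).** *For small enough $\delta$ and every $i,x$, there are numbers $\nu_t\in[D^{-2},P]$ and $\sigma_e\in[0,2]$ with the following properties. If $\sigma_e\ne1$, then $\nu_t=P$ at both ends of $e$. Moreover, for all $v$, with $\xi=Uv$,*
$$\tfrac12H(v)\le\nabla^2f_i(x)[v,v]\le\tfrac32H(v),\qquad H(v)=P|v_\perp|^2+\sum_t\nu_t\xi_t^2+\kappa\sum_{e\in E_i}\sigma_e\,e(\xi)^2 .$$

*Proof.* First treat $r$ as a constant. Set
$$\nu_t=D^{-2}+(P-D^{-2})\phi''(w_t),\qquad\sigma_e=1-\gamma''(e(w))\,\chi(w_t/\rho)\,\chi(w_{t'}/\rho).$$
If $\sigma_e\ne1$, then $|w_t|,|w_{t'}|\le\rho$, so both masses equal $P$. The Hessian is $H$ plus terms in which a cutoff $\chi(\cdot/\rho)$ is differentiated. Since $\gamma,\gamma'$ are bounded and the degrees are at most four, these terms total $O(\kappa/\rho)|v|^2$. For large $C$, this is at most $|v|^2/(4D^2)$.

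Now let $r$ vary. For $Z(\xi,r)=r^2h_i(\xi/r)$ and $w=\xi/r$,
$$\partial_rZ=r\big(2h_i-\langle w,\nabla h_i\rangle\big),\qquad\partial_r\nabla_\xi Z=\nabla h_i-\nabla^2h_i\,w,$$
$$\partial_r^2Z=2\big(h_i-\langle w,\nabla h_i\rangle\big)+\nabla^2h_i[w,w].$$
Each edge summand of $h_i$ is supported in $[-\rho,\rho]^2$, and $\phi$ is affine on each side of $[-2\rho,2\rho]$. Hence, for some $A=\mathrm{poly}(\kappa,S)$,
$$|Z|\le Ar(r+|\xi|),\qquad|\partial_rZ|\le A(r+|\xi|),\qquad|\partial_r\nabla_\xi Z|\le A,\qquad|\partial_r^2Z|\le A.\tag{14}$$
Also $|\nabla r|\le\delta$, and $\nabla^2r$ has operator norm at most $\delta/\sqrt{1+|x|^2}$. By the chain rule, the variation of $r$ changes the Hessian form by at most $5A\delta|v|^2$. For small $\delta$, this is at most $|v|^2/(4D^2)$.

The two errors total at most $|v|^2/(2D^2)\le H(v)/2$. ∎

**Lemma 7 (One norm fits every branch).** *In setting (P), the norm (12) satisfies*
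$$\tfrac1{170}\|v\|^2\le\nabla^2f_i(x)[v,v]\le3\kappa\|v\|^2$$
*for every branch $U$ and all $i,x,v$.*

*Proof.* Write $H=H(v)$. Since $P\le P^2=\kappa/D^2$, we have $H\le P|v|^2+2\kappa\mathcal E(\xi)\le2\kappa\|v\|^2$. By Lemma 6, it remains to prove $\|v\|^2\le85H$.

*Step 1: one path edge.* Put $\zeta_t=a_t\xi_t$. Let $\sigma_t$ be the coefficient of $p_t$, and define
$$H_t=\kappa\sigma_tp_t(\xi)^2+\nu_t\xi_t^2+\nu_{t+1}\xi_{t+1}^2,$$
so that $\sum_tH_t\le2H$. We claim that
$$p_t^2\le2H_t,\qquad|\zeta_t^2-\zeta_{t+1}^2|\le\omega H_t.\tag{15}$$
If $\sigma_t\ne1$, both inequalities follow from $H_t\ge P(\xi_t^2+\xi_{t+1}^2)$ and $P=1/\omega\ge1$. If $\sigma_t=1$, the first is immediate. For the second, use $\kappa\omega^2=D^2$:
$$|p_t|\,|\zeta_t+\zeta_{t+1}|\le\frac\omega2\Big(\kappa p_t^2+\frac{(\zeta_t+\zeta_{t+1})^2}{D^2}\Big)\le\omega H_t .$$

*Step 2: a uniform bound.* Since $S\ge Q$ and $|\xi|^2\le D^2H$, we have $\min_t\zeta_t^2\le D^2H/Q=\omega H$. Summing the second inequality in (15) gives $\max_t\zeta_t^2\le3\omega H$. As $a_t^2\ge\omega$,
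$$\max_t\xi_t^2\le3H.\tag{16}$$

*Step 3: the true branch.* Let $B_j$ be the sum of $H_t$ over block $j$. If $\sigma_t=1$ throughout the block, (10) gives $s_j^2\le2B_j$.

Otherwise some vertex of the block has mass $P$, and there $\zeta_t^2\le\omega B_j$. By (15), $\zeta_t^2\le2\omega B_j$ throughout the block. Both hubs then have $\xi_t^2\le2B_j$, so $s_j^2\le8B_j$. Together with (15), this yields
$$\mathcal E(\xi)\le10\sum_tH_t\le20H.\tag{17}$$

*Step 4: any other branch.* Let $U'$ agree with $U$ exactly up to depth $t_0$. Split $U'v=\xi^-+\xi^+$ into the parts supported on $t\le t_0$ and on $t>t_0$.

The vector $\xi^-$ is a truncation of $\xi$, and at most two edges cross the cut. By (16) and (17), $\mathcal E(\xi^-)\le26H$.

For $t>t_0$, we have $\xi_t^+=\langle u_t',v_\perp\rangle+\langle u_t',u_t\rangle\xi_t$. Therefore
$$|\xi^+|^2\le2|v_\perp|^2+\frac{\delta^4}2|\xi|^2\le2H,$$
and $\mathcal E(\xi^+)\le16H$. Thus $\mathcal E(U'v)\le2(26+16)H=84H$. Adding $|v|^2/D^2\le H$ completes the proof. ∎

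In setting (E), Lemma 6 directly gives $\frac12I\preceq\nabla^2f_i\preceq26\kappa I$.

**The branch stays hidden.** Fix $x\ne0$. Suppose that $k\ge1$ node vectors $u$ satisfy $|\langle u,x\rangle|\ge\delta|x|$. Summing them with suitable signs gives $k^2\delta^2\le k+k^2\delta^2/2$, so $k\le2/\delta^2$.

Let $x$ be an ideal query made at level $t$, and let $t'>t$. Given the seed and the branch up to depth $t'-1$, the point $x$ is fixed and $u_{t'}$ is uniform among $\Gamma$ children. Hence
$$\Pr\big(|\langle u_{t'},x\rangle|\ge r(x)\big)\le\frac2{\delta^2\Gamma}.$$
There are at most $S(nN+1)$ such events, so with probability at least $3/4$ none occurs. In that case, by (13), every deleted term vanishes near the corresponding query, and the real run equals the ideal run. By Lemma 4, the output then satisfies
$$|\langle u_t,\hat x\rangle|<r(\hat x)\qquad\text{for all }t\ge j_0m.\tag{18}$$

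**The output is inaccurate.** Let $F(x)=q(Ux)+\frac P2|x_\perp|^2-q^\star\ge0$. Obtain $\tilde x$ from $\hat x$ by removing its components along the vectors in (18). Under (11), Lemma 5 gives $F(\tilde x)\ge4\varepsilon F(0)$.

The quadratic $F$ is $D^{-2}$-strongly convex and $O(\kappa)$-smooth in $|\cdot|$, and its minimizer has length at most $D^2$. In particular, $1+|x|^2\le\mathrm{poly}(\kappa)(1+F(x))$. By (14) and (18), there is $\eta=\delta\cdot\mathrm{poly}(\kappa,S)$ such that
$$|f(x)-q^\star-F(x)|\le\eta(1+F(x))\quad\text{for all }x,\qquad F(\tilde x)\le F(\hat x)+\eta(1+F(\hat x)).$$
Since $F(0)\ge1/(12\kappa)$, we can choose $\delta$ so that $\eta\le\min\{1/3,\ \varepsilon F(0)/5\}$. Then $|f^\star-q^\star|\le\eta$. Using $f(0)=q(0)=0$, we conclude that
$$f(\hat x)-f^\star\ge\tfrac12F(\tilde x)-3\eta\ge\tfrac75\varepsilon F(0)>\varepsilon\big(F(0)+\eta\big)\ge\varepsilon\big(f(0)-f^\star\big).$$

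So under (11), every protocol fails with probability at least $3/4$ on a random branch, and hence on some fixed branch. The dimension is $O(\delta^{-4}S^2\log\Gamma)$, which is polynomial in $\kappa$, $N$, $1/\varepsilon$ and $\log n$.

### B.5 Main result

Denote the parameters of Theorem 4 by $\kappa_\ast$ and $D_\ast$. Run the construction with $\kappa=\kappa_\ast/510$ and $D=D_\ast/23$. If $D_\ast\le\sqrt{\kappa_\ast}$, then $D\le\sqrt\kappa$.

If $D\ge1$ and $K\le Q$, use setting (P) for part 1 and setting (H) for part 2. The condition number is at most $510\kappa=\kappa_\ast$. After multiplying the norm by $D$, Assumption 2 holds with $3D\le D_\ast$. Rescaling the functions gives any prescribed $\mu$ without changing relative accuracy.

Otherwise, both claimed bounds are $O(\sqrt{\kappa_\ast}\log\frac1\varepsilon)$, and we use setting (E).

For large $\kappa_0$, we have $\kappa\ge24$ and $\log\frac1\varepsilon\ge22$. An $\varepsilon$-accurate protocol must violate (11), so
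$$R\ge\frac{\log(1/\varepsilon)}{32\,\bar\lambda}.$$
By the table in Section B.1, $1/\bar\lambda$ is at least a constant times

- $\min\{Q,\sqrt{\kappa Q/K}\}$ in setting (P),
- $\min\{Q,\sqrt\kappa\,Q/K\}$ in setting (H),
- $\sqrt\kappa$ in setting (E).

Since $1+Q/K\le2Q/K$ when $K\le Q$, these are the bounds of Theorem 4. ∎

## C Proof of Lemma 1

Let $w$ minimize $\Phi$. We first show that both solvers give
$$\Phi(z^+)-\Phi(w)\le\frac\mu{72}\|z-w\|^2.\tag{19}$$

*First solver.* On a convex function that is $L'$-smooth in $|\cdot|$, the fast gradient method has error at most $2L'|z-w|^2/(T+1)^2$ after $T$ steps (Beck and Teboulle, 2009, Theorem 4.4). Here $L'=LD^2$, $|z-w|\le\|z-w\|$ and $T\ge12D\sqrt\kappa$. This gives (19).

*Second solver.* Put $\Delta_j=\Phi(u_j)-\Phi(w)$. Lemma 3 with $\theta=2/(j+1)$, together with $\ell(w)\le\Phi(w)$, gives
$$j(j+1)\Delta_j\le(j-1)j\,\Delta_{j-1}+2L\|z-w\|^2 .$$
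Summing yields $\Delta_T\le2L\|z-w\|^2/(T+1)$, and $T\ge144\kappa$ gives (19).

Finally, (19) and strong convexity imply $\|z^+-w\|\le\frac16\|z-w\|$. Hence $\|z-w\|\le\frac65\|z^+-z\|$. Substituting this into (19) bounds the error by $\frac\mu{50}\|z^+-z\|^2$, which proves (5). ∎
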